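# Undecidability of time-bounded reachability for polynomial control systems and hypoelliptic diffusions

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether the probability of a time-bounded reachability specification can be computed when the noise is degenerate. First, we construct one stable single-input system with quadratic drift, and a family of open targets with smooth algebraic boundaries, for which reachability within one time unit is undecidable. Driven by white noise, the system satisfies Hörmander's condition and reaches each target with probability 0 or 1, and no algorithm can tell which. Here the initial state lies on the boundary of the target. For targets away from the initial state, it remains undecidable whether the probability is positive. Second, we show that the probability for the original targets cannot be approximated even for a diffusion that is elliptic everywhere except at its initial state. Finally, we characterize the numbers in $(0,1)$ that are maximal probabilities of a time-bounded reach-avoid formula, for polynomial controlled diffusions with possibly degenerate noise and open regions. They are exactly the numbers whose lower cut is $\Sigma^1_1$. Hence there is a single instance on which no numerical scheme converges to the optimal value.

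## I. Introduction

A basic task in the formal design of stochastic systems is to maximize the probability that a controlled diffusion satisfies a real-time specification. Fu and Topcu [1] posed this problem for reachability objectives in metric interval temporal logic (MITL), with Lipschitz coefficients and no ellipticity assumption. They combined the Markov chain approximation method [2] with timed automata, stated a convergence theorem, and left error bounds as future work. Ikeda, Yamagata and Kihara [3] later showed that time sampling can give the wrong limit for nested formulas. That result concerns one discretization, and leaves open whether a better method exists.

One might expect that it does. Undecidability for polynomial differential equations comes from simulating a Turing machine for an unbounded time [4], and compressing such a simulation by a time change requires unbounded speeds. Bounded problems are decidable up to a perturbation [5], and noise is known to restore computability in several long-term problems [6], [7].

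We show that the expectation fails for degenerate noise, already for formulas with one temporal operator. All our data are polynomials with rational coefficients.

1. Time-bounded reachability of an open set is undecidable for a fixed stable system with one bounded input and quadratic drift. With white noise as input the system is hypoelliptic, and its time-bounded reachability probability, from a boundary point of the target, is an undecidable 0 or 1. From outside the closure of the target, positivity of that probability is undecidable, and the probability of ever arriving is again an undecidable 0 or 1 (Theorem 1).
2. From a boundary point, the probability remains inapproximable when ellipticity fails at that point alone (Theorem 2).
3. The maximal probabilities in $(0,1)$ of the formula $R_1\,\mathcal U_{[1,2]}R_2$ with open regions are exactly the numbers with a $\Sigma^1_1$ lower cut (Theorem 3). The instances start inside $R_1$ and use control in directions that white noise does not drive directly.

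The first two results exclude computable error bounds for the class of systems in [1]. The third excludes convergence itself.

For time-bounded problems, the continuous Skolem problem is decidable under Schanuel's conjecture [8], and reachability for linear systems with bounded inputs is studied in [9]. Undecidability is known for hybrid automata in bounded time [10], and for products of matrix exponentials without a time bound [11]. Reachable sets of analytic control systems need not be subanalytic [12]. To our knowledge, undecidability was not known for open targets and polynomial systems whose trajectories stay in a compact set over a bounded horizon, nor for hypoelliptic polynomial diffusions.

Our approach makes the state store moments of a measure on the integers, namely the spectral measure of the filtered input history for the Laguerre operator. A Diophantine equation then becomes one strict polynomial inequality in the state. The inequality is invariant under scaling, so Brownian noise satisfies it immediately if any input can.

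Several ingredients have precedents. Differential equations are used to define the integers in [13], [14]. A Diophantine polynomial is evaluated on operators with integer spectrum in [15], and an undecidable family of density inequalities appears in [16]. Combining scaling with Blumenthal's law is the classical cone argument; see [17] for hypoelliptic versions. Theorem 3 uses infinitely many steps in finite time, as [18], [19] do for systems with piecewise constant derivatives.

## II. Preliminaries and problem formulation

### A. The system model

We consider

$$dX=f(X,u)\,dt+g(X)\,dw,\qquad X(0)\in\mathbb Q^n, \tag{1}$$

where $f$ and $g$ are polynomial with rational coefficients and $f$ is affine in $u\in U=[-1,1]^l$. An *admissible control* is a progressively measurable $U$-valued process on a filtered probability space that satisfies the usual conditions and carries the Wiener process $w$. Our systems either do not explode or are stopped on leaving a ball.

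Fix a value of $u$. Let $V_0$ be the Stratonovich drift and $V_1,\dots,V_k$ the columns of $g$. Let $\mathcal M$ be the smallest module of vector fields over the polynomials that contains $V_1,\dots,V_k$ and is closed under Lie brackets and under $[\,\cdot\,,V_0]$. *Hörmander's condition* says that $\mathcal M$ spans $\mathbb R^n$ at every point. By the Leibniz rule, this is the usual parabolic bracket condition. The *strong* condition requires the same without using $V_0$.

### B. Specifications

An *open region* is a finite union of finite intersections of sets $\{q>0\}$, where $q$ is a rational polynomial. We identify atomic propositions with regions and use the dense-time semantics of [1]. A path satisfies $R_1\,\mathcal U_I R_2$ if there is $t\in I$ such that $X(t)\in R_2$ and $X(s)\in R_1$ for all $s\in[0,t)$. It satisfies $\lozenge_I R$ if $X(t)\in R$ for some $t\in I$.

### C. Computability

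Let $\mathbb H\subset\mathbb N=\{0,1,\dots\}$ be the halting set. We use the Davis–Putnam–Robinson–Matiyasevich (DPRM) theorem [20]: for every computably enumerable $A\subset\mathbb Z^j$ there is an integer polynomial $P$ such that $a\in A$ if and only if $P(a,y)=0$ for some integer vector $y$.

A set of integers or rationals is $\Sigma^1_1$ if it is defined by one existential quantifier over $\mathbb N^{\mathbb N}$ followed by an arithmetical condition. We need three facts from [21].

- The class $\Sigma^1_1$ is closed under conjunction and number quantifiers.
- A set $S$ is $\Sigma^1_1$ if and only if there are uniformly computable trees $T_\lambda\subset\mathbb N^{*}$ such that $\lambda\in S$ exactly when $T_\lambda$ has an infinite branch.
- Some $\Sigma^1_1$ sets are not arithmetical.

The *lower cut* of a real number $v$ is $\{a\in\mathbb Q:a<v\}$.

### D. Problem formulation

**Problem 1.** Given a system (1) and a formula $\varphi$, compute the supremum $V$, over admissible controls, of the probability of $\varphi$.

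A *numerical scheme* is an algorithm that maps an instance and an index $j$ to a rational number $V_j$. It *converges* on the instance if $V_j\to V$. A *computable error bound* is an algorithm that also returns rationals $\varepsilon_j\to0$ with $|V_j-V|\le\varepsilon_j$. The method of [1], run along a computable sequence of meshes, is a numerical scheme.

## III. Main result

We first describe the reachable states of a cascade of filters and encode Diophantine equations in them. We then derive the undecidability results. The last two subsections determine the possible optimal values and the consequences for numerical schemes.

### A. Characterizing the reachable states

Fix an even integer $K\ge2$ and an integer $J\ge K$. The state $X$ has coordinates $x_i$ and $z_{i,k}$, for $0\le i\le K$ and $0\le k\le J$. It starts at the origin and obeys

$$
\begin{aligned}
dx_K&=-x_K\,dt+d\gamma, & \dot x_i&=-x_i+x_{i+1} &&(i<K),\\
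\dot z_{i,0}&=-2z_{i,0}+x_i^2, & \dot z_{i,k}&=-2z_{i,k}+k\,z_{i,k-1} &&(k\ge1).
\end{aligned}\tag{2}
$$

The *driving path* $\gamma$ is continuous with $\gamma(0)=0$. We call (2) the *control system* when $\gamma=\int u\,dt$, and the *diffusion* when $\gamma=w$.

The system consists of two stable linear systems joined by squaring. Its solutions therefore exist for all time and depend continuously on the initial state and on $\gamma$. With $\gamma=0$, the origin attracts every bounded set uniformly. With $|u|\le1$, the control system stays in a compact set.

The diffusion satisfies Hörmander's condition. Indeed, suppose $\partial_{x_i}\in\mathcal M$, which holds for $i=K$. With $\partial_{x_{-1}}=0$, the module contains

$$W=[\partial_{x_i},V_0]=-\partial_{x_i}+\partial_{x_{i-1}}+2x_i\partial_{z_{i,0}}\quad\text{and}\quad[\partial_{x_i},W]=2\partial_{z_{i,0}}.$$

Hence it contains $\partial_{x_{i-1}}$. Repeated brackets of $\partial_{z_{i,0}}$ with $V_0$ give all the $\partial_{z_{i,k}}$.

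Let $\mathcal H$ be the set of $h\in C^K[0,\infty)$ such that $h,\dots,h^{(K)}$ decay exponentially. Define $\Phi(h)$ to be the state with

$$x_i=(-1)^ih^{(i)}(0),\qquad z_{i,k}=\int_0^\infty s^k\,h^{(i)}(s)^2\,ds.$$

**Lemma 1.**

1. For every driving path, $X(t)=\Phi(h_t)$, where $h_t\in\mathcal H$ equals $e^{-s}x_0(t-s)$ for $s\le t$ and vanishes for $s>t$.
2. If $h$ is smooth with support in $[0,t)$, then the input $u(r)=(-1)^{K+1}e^{t-r}h^{(K+1)}(t-r)$ gives $X(t)=\Phi(h)$.
3. If an open set $G$ contains $\Phi(h)$ for such an $h$, then the diffusion satisfies $\mathbb P(X(t)\in G)>0$, and it visits $G$ almost surely.

*Proof.* Differentiation gives $h_t^{(i)}(s)=(-1)^ie^{-s}x_i(t-s)$. These derivatives vanish at $s=t$, so $h_t\in\mathcal H$. Variation of constants gives

$$z_{i,k}(t)=\int_0^t s^ke^{-2s}x_i(t-s)^2\,ds, \tag{3}$$

which proves the first statement. For the second, the functions $x_i(r)=(-1)^ie^{t-r}h^{(i)}(t-r)$ solve (2) with the given input, and then $h_t=h$.

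Wiener measure has full support, so $\mathbb P(X(t)\in G)>0$ by continuity. Now fix $R>0$. A sufficiently long period of zero input, followed by the input above, takes every state of norm at most $R$ into $G$. By compactness, so does every driving path in a uniform neighborhood of this one. Thus the probability of visiting $G$ is bounded below on each ball.

The $x_i(t)$ are centered Gaussian variables with bounded variances, so (3) gives $\sup_t\mathbb E|X(t)|<\infty$. By Fatou's lemma, $\liminf_{n}|X(n)|<\infty$ almost surely. Hence $\mathbb P(X\text{ visits }G\mid\mathcal F_n)$ almost surely does not tend to zero. Lévy's zero–one law shows that $X$ visits $G$ almost surely. ∎

### B. Encoding Diophantine equations

Let $L_n$ be the Laguerre polynomials, with $L_n(0)=1$. For each $\beta>0$, the functions

$$\ell_n^\beta(s)=\sqrt\beta\,e^{-\beta s/2}L_n(\beta s),\qquad n\in\mathbb N,$$

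form an orthonormal basis of $L^2(0,\infty)$. Laguerre's differential equation reads $\mathcal N\ell_n^\beta=n\,\ell_n^\beta$, where

$$\mathcal Nh=-\beta^{-1}(sh')'+\Big(\frac{\beta s}{4}-\frac12\Big)h.$$

**Lemma 2.** For $0\le j\le K$ one can compute a rational polynomial $\mu_j$ in $\beta$, $\beta^{-1}$, the $x_i$, and the $z_{i,k}$ with $k\le K$, such that

$$\sum_{n\ge0}n^j\,\langle h,\ell_n^\beta\rangle^2=\mu_j(\Phi(h),\beta)\qquad\text{for all }h\in\mathcal H,\ \beta>0.$$

The exponents of $\beta$ in $\mu_j$ lie in $[-K,K]$.

*Proof.* Integration by parts gives $\langle\mathcal Nh,\ell_n^\beta\rangle=n\langle h,\ell_n^\beta\rangle$. No boundary condition is needed, because the boundary terms carry a factor $s$. Iterating, $\mathcal N^ah$ has coefficients $n^a\langle h,\ell_n^\beta\rangle$ for $a\le K/2$.

Write $j=a+b$ with $a,b\le K/2$. By Parseval's identity, the sum in the lemma equals $\langle\mathcal N^ah,\mathcal N^bh\rangle$. This is a linear combination of the integrals

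$$I(i,i',k)=\int_0^\infty s^kh^{(i)}h^{(i')}\,ds,\qquad i,i',k\le K,$$

whose coefficients are Laurent polynomials in $\beta$ with exponents in $[-K,K]$.

We have $I(i,i,k)=z_{i,k}$. For $i<i'$, integrating the derivative of $s^kh^{(i)}h^{(i'-1)}$ gives

$$I(i,i',k)+I(i+1,i'-1,k)+k\,I(i,i'-1,k-1)=-\mathbf 1_{k=0}\,h^{(i)}(0)\,h^{(i'-1)}(0),$$

where the third term is absent if $k=0$. The first two terms coincide when $i'=i+1$. Induction on $i'-i$ now expresses every $I(i,i',k)$ as a polynomial in the stated coordinates. ∎

**Lemma 3.** There are an even integer $K$, integers $d_1>2$ and $d_2>0$, and a computable sequence of rational polynomials $p_e$ of bounded degree with the following properties.

1. Each $p_e$ involves only the $x_i$ and the $z_{i,k}$ with $k\le K$. It vanishes at the origin and is $1$-Lipschitz on the ball of radius $2$.
2. For $h\in\mathcal H$ and $a,t>0$, we have $p_e(\Phi(a\,h(\cdot/t)))=a^{d_1}t^{d_2}p_e(\Phi(h))$.
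3. If $e\notin\mathbb H$, then $p_e\le0$ on $\Phi(\mathcal H)$.
4. If $e\in\mathbb H$, then $p_e(\Phi(h_*))>0$ for some smooth $h_*$ with support in $[0,1)$.

*Proof.* Apply the DPRM theorem to $\mathbb H$, with at least two unknowns, and replace the $j$-th unknown by $n_{2j-1}-2n_{2j}$. This gives integer polynomials $P_e(n_1,\dots,n_m)$ of bounded degree, with $m\ge4$ fixed. If $e\notin\mathbb H$, then $P_e$ has no zero in $\mathbb N^m$. If $e\in\mathbb H$, then it has a zero in $\mathbb N^m$ with pairwise distinct entries: take $n_{2j}=3^jN$ with $N$ large. Put

$$F_e(n)=\prod_{i<j}(n_i-n_j)^2\,\Big(1-\prod_{\pi}P_e(n_{\pi(1)},\dots,n_{\pi(m)})^2\Big),$$

where $\pi$ ranges over all permutations. Let $K$ be an even bound on the degrees of the $F_e$.

For $h\in\mathcal H$ with $h(0)\ne0$, set

$$\beta=\frac{x_0^2}{z_{0,0}}=\frac{h(0)^2}{\|h\|^2},\qquad c_n=\langle h,\ell_n^\beta\rangle,\qquad Q_e(h)=\sum_{n\in\mathbb N^m}F_e(n)\,c_{n_1}^2\cdots c_{n_m}^2.$$

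By Lemma 2, the series converges absolutely. Its value is obtained by replacing each monomial $n_1^{j_1}\cdots n_m^{j_m}$ of $F_e$ with $\mu_{j_1}\cdots\mu_{j_m}$. The exponents of $\beta$ in the result lie in $[-mK,mK]$. With $M=mK+1$, multiplication by $(x_0^2z_{0,0})^M$ therefore gives a polynomial $p_e$ that is divisible by $x_0$ and satisfies

$$p_e(\Phi(h))=(x_0^2z_{0,0})^M\,Q_e(h).$$

When $h(0)=0$, we have $p_e(\Phi(h))=0$. We multiply $p_e$ by a small positive rational, computed from its coefficients, to obtain the first property.

Replacing $h$ by $a\,h(\cdot/t)$ multiplies $x_0^2$ by $a^2$, multiplies $\beta$ by $1/t$, and multiplies $z_{0,0}$ and every $c_n^2$ by $a^2t$. The second property follows, with $d_1=4M+2m$ and $d_2=M+m$.

If $e\notin\mathbb H$, the product over $\pi$ is a positive integer at every point of $\mathbb N^m$. Thus $F_e\le0$ on $\mathbb N^m$, which gives the third property.

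Finally, let $(n_1,\dots,n_m)$ be a zero of $P_e$ with distinct entries, and take

$$h=\ell^1_{n_1}+\dots+\ell^1_{n_{m-1}}-\frac{m-2}{2}\,\ell^1_{n_m}.$$

Then $h(0)^2=\|h\|^2=m^2/4$. So $\beta=1$, and $c_n\ne0$ exactly for $n\in\{n_1,\dots,n_m\}$. Tuples with a repeated entry contribute nothing to $Q_e(h)$. The remaining tuples are the permutations of $(n_1,\dots,n_m)$, and $F_e$ is positive on each of them. Hence $p_e(\Phi(h))>0$.

Let $\chi$ be smooth, compactly supported and equal to $1$ near $0$. Then $\Phi(\chi(\cdot/R)\,h)\to\Phi(h)$ as $R\to\infty$, so the inequality holds for a compactly supported function. By the second property we may rescale its support into $[0,1)$. ∎

### C. Undecidability of reachability

Take $K$ from Lemma 3, let $J=d_1(K+1)+d_2$, and define

$$q_e=p_e-z_{K,J}.$$

The system (2) is now fixed. We have $q_e(0)=0$. Since $J>K$, each level set of $q_e$ is the graph of a polynomial in the other coordinates, and so is smooth.

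**Theorem 1.** If $e\notin\mathbb H$, then $q_e(X(t))\le0$ for all $t\ge0$ and all driving paths. If $e\in\mathbb H$, then the following hold.

1. Some input with $|u|\le1$ steers the control system into $\{q_e>0\}$ within one time unit.
2. Almost surely, the diffusion visits $\{q_e>0\}$ at arbitrarily small times. The same holds when $\gamma=\int u\,dt+w$ for any admissible control $u$.
3. The diffusion lies in $\{q_e>1\}$ at time $1$ with positive probability, and it visits this set almost surely.

Consequently, time-bounded reachability is undecidable for the control system. For the diffusion,

$$\mathbb P\big(\lozenge_{[0,1]}\,q_e>0\big)=\mathbb P\big(\lozenge_{[0,\infty)}\,q_e>1\big)=\mathbf 1_{\mathbb H}(e),$$

and it is undecidable whether $\mathbb P(\lozenge_{[0,1]}\,q_e>1)$ is positive.

*Proof.* If $e\notin\mathbb H$, Lemmas 1 and 3 give

$$q_e(X(t))\le-z_{K,J}(t)\le0. \tag{4}$$

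Now let $e\in\mathbb H$, and take $h_*$ from Lemma 3.

For the first statement, let $h=\varepsilon t^{K+1}h_*(\cdot/t)$ with $0<t\le1$. The input of Lemma 1 is bounded by $3\varepsilon\sup|h_*^{(K+1)}|$. Fix $\varepsilon>0$ so that this is at most $1$. At $\Phi(h)$, the value of $p_e$ is a positive constant times $t^J$, while $z_{K,J}$ is a constant times $t^{J+3}$. So $q_e(\Phi(h))>0$ for small $t$.

For the second statement, let $\omega=d_1(K+\tfrac12)+d_2<J$ and $\tilde h_t(s)=t^{-K-1/2}h_t(ts)$. By Lemmas 1 and 3,

$$p_e(X(t))=t^{\omega}\,p_e(\Phi(\tilde h_t)).$$

The function $\tilde h_t$ vanishes beyond $1$. On $[0,1]$,

$$\tilde h_t^{(K)}(s)=(-1)^K\,t^{-1/2}e^{-ts}\,x_K(t(1-s)).$$

We have $\sup_{r\le t}|x_K(r)-w(r)|\le t\sup_{r\le t}|x_K(r)|$. Therefore, as $t\to0$, the process $\tilde h_t^{(K)}$ converges in law in $C[0,1]$ to $(-1)^Kw(1-s)$.

For $h\in\mathcal H$ vanishing beyond $1$, the number $p_e(\Phi(h))$ is a continuous function of $h^{(K)}$ in the uniform norm, and it is positive at $h_*$. Full support of Wiener measure and the portmanteau theorem give an $a>0$ such that

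$$\liminf_{t\to0}\,\mathbb P\big(p_e(X(t))>a\,t^\omega\big)>0.$$

Thus, with positive probability, $p_e(X(1/n))>a\,n^{-\omega}$ for infinitely many $n$. By Blumenthal's zero–one law, this probability is $1$. Since (3) gives $z_{K,J}(t)=O(t^{J+1})$, we obtain

$$\limsup_{t\to0}\,t^{-\omega}q_e(X(t))>0\quad\text{almost surely}. \tag{5}$$

For an admissible control, Girsanov's theorem shows that the law of $\int u\,dt+w$ on $[0,1]$ is absolutely continuous with respect to Wiener measure. So (5) still holds.

For the third statement, $q_e(\Phi(a h_*))\to\infty$ as $a\to\infty$, because $d_1>2$. Apply Lemma 1 with $G=\{q_e>1\}$. ∎

The targets can be replaced by half-spaces and the dynamics by linear equations, at the price of Hörmander's condition.

**Corollary 1.** There are rational matrices $A,B$ and a rational vector $Z(0)$ for which the following problems, with a rational vector $c$ as input, are undecidable.

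1. Does $\dot Z=(A+uB)Z$ reach $\{c^TZ>0\}$ within one time unit for some input with $|u|\le1$?
2. Given that $dZ=AZ\,dt+BZ\circ dw$ does so with probability $0$ or $1$, which is the case?

*Proof.* Give each $x_i$ weight $1$ and each $z_{i,k}$ weight $2$. Neither the drift of (2) nor $\partial_{x_K}$ increases the weighted degree of a polynomial. Let $Z$ list all monomials up to a common bound on the weighted degrees of the $q_e$. By the chain rule, $Z$ obeys equations of the stated form. Each $q_e$ equals $c_e^TZ$ for a computable vector $c_e$. ∎

**Remark 1.** For $t>0$, the last inequality in (4) is almost surely strict for the diffusion. Hence the origin is a regular boundary point of $\{q_e<0\}$, in the probabilistic sense, exactly when $e\in\mathbb H$. Criteria for regularity, such as those in [17], [22], therefore cannot extend to a decision procedure for all hypoelliptic polynomial operators on smooth algebraic domains.

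The safe instances are also not computably enumerable. So no sound system of finite, mechanically checkable proofs is complete for almost-sure time-bounded safety. This is consistent with [23], where completeness means that certifying functions exist.

### D. Noise that degenerates at one point

Write the diffusion (2) as $dX=f_0(X)\,dt+b\,dw$. Let $L=J+3$, and let $\tilde w$ be an independent Wiener process of the same dimension as $X$. Consider

$$dY=f_0(Y)\,dt+b\,dw+\sigma|Y|^{2L}\,d\tilde w,\qquad Y(0)=0, \tag{6}$$

stopped at the time $\tau$ when it first reaches the unit sphere.

For $\sigma>0$, the diffusion matrix is positive definite at every point except the origin. Bracketing $|Y|^{2L}\partial_j$ with $\partial_{x_K}$ a total of $2L$ times gives $(2L)!\,\partial_j$, for each coordinate field $\partial_j$. So the strong Hörmander condition holds everywhere.

**Theorem 2.** For every $\delta\in(0,1)$ there is a rational $\sigma>0$, independent of $e$, such that the probability of $\lozenge_{[0,1]}\,q_e>0$ in (6) equals $1$ for $e\in\mathbb H$ and is at most $\delta$ for $e\notin\mathbb H$.

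*Proof.* Drive $X$ and $Y$ by the same $w$. Below, $z_{K,J}$ and $x_K$ are coordinates of $X$. We first show that

$$\inf_{0<t\le1}t^{-L}z_{K,J}(t)>0\quad\text{almost surely}. \tag{7}$$

By scaling and the Cauchy–Schwarz inequality,

$$\mathbb P\Big(\int_0^tw^2\le t^3\Big)\le\mathbb P\Big(\Big|\int_0^1w\Big|\le\sqrt t\Big)=O(\sqrt t).$$

The Borel–Cantelli lemma along $t=2^{-j}$, together with monotonicity in $t$, gives $\inf_{t\le1}t^{-3}\int_0^tw^2>0$ almost surely. The same holds for $x_K$, whose law on $[0,1]$ is equivalent to Wiener measure. Now (7) follows, because (3) gives $z_{K,J}(t)\ge e^{-2}(t/2)^J\int_0^{t/2}x_K^2$.

Next we compare the two processes. Let $\sigma\le1$ and $\Gamma(t)=\int_0^{t\wedge\tau}|Y|^{2L}d\tilde w$. The coefficients of (6) are bounded on the unit ball. The Burkholder–Davis–Gundy inequalities therefore give, for $t\le1$,

$$\mathbb E\sup_{s\le t}|Y(s)|^{4L}\le Ct^{2L},\qquad \mathbb E\sup_{s\le t}|\Gamma(s)|^2\le Ct^{2L+1},$$

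with $C$ independent of $\sigma$. Summing over dyadic intervals shows that $\Xi=\sup_{0<t\le1}t^{-L}|\Gamma(t)|$ has expectation bounded uniformly in $\sigma$.

Let $\Lambda$ be a Lipschitz constant of $f_0$ on the ball of radius $2$. As long as $t\le\tau\wedge1$ and $|Y-X|$ has not exceeded $1$, Gronwall's inequality gives

$$|Y(t)-X(t)|\le e^{\Lambda}\sigma\,\Xi\,t^L. \tag{8}$$

Every $q_e$ is $2$-Lipschitz on that ball. If $e\in\mathbb H$, then (5), (8) and $L>\omega$ show that, almost surely, $q_e(Y(t))>0$ at arbitrarily small times.

For the other case, choose $\kappa\in(0,1)$ such that the infimum in (7) is at least $\kappa$ with probability at least $1-\delta/2$. By Markov's inequality, choose $\sigma$ such that $e^\Lambda\sigma\Xi\le\kappa/2$ with probability at least $1-\delta/2$. When both events occur, (8) holds on all of $[0,\tau\wedge1]$. For $e\notin\mathbb H$, inequality (4) then gives $q_e(Y(t))\le-\kappa t^L+\kappa t^L=0$ on this interval. ∎

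### E. The set of optimal probabilities

The preceding results concern families of instances. With control, a single optimal value can be beyond every numerical scheme. The first step expresses a $\Sigma^1_1$ condition by differential equations on $[0,1)$.

**Lemma 4.** Let $S\subset\mathbb Q$ be $\Sigma^1_1$. There are finitely many rational polynomial equations in $(t,\lambda t^2,\eta,\dot\eta)$, for a vector function $\eta$ with a prescribed rational value $\eta(0)$, such that the following hold.

1. If the equations have a $C^1$ solution on $[0,1)$ for a real number $\lambda$, then $\lambda\in S$.
2. For each $\lambda\in S$ they have a solution on $[0,1)$ with locally Lipschitz derivative. These solutions can be chosen to agree on $[0,\frac12]$, with $\dot\eta(0)$ rational.

*Proof.* Take trees $T_\lambda$ for $S$ as in Section II-C. Code their nodes by natural numbers, with $0$ for the root. By the DPRM theorem, there is an integer polynomial $P(\nu_1,\dots,\nu_m)$ such that integers $\nu_1,\dots,\nu_4$ extend to an integer zero of $P$ exactly when $\nu_4>0$ and $\nu_2$ codes a child of $\nu_1$ in $T_{\nu_3/\nu_4}$.

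The vector $\eta$ consists of real functions $c,s,b_+,b_-,\rho,\nu_1,\dots,\nu_m$ and the real and imaginary parts of complex functions $\psi_1,\dots,\psi_m$. Initially $c=\psi_j=1$, and the other functions are zero. A prime denotes $(1-t)^2\,d/dt$, which is the derivative with respect to $\vartheta=t/(1-t)\in[0,\infty)$. The equations are, for $1\le j\le m$,

$$
\begin{gathered}
c'=-s,\qquad s'=c,\qquad b_+^2-b_-^2=s^5,\\
b_+\,\rho'=0,\qquad b_+(\psi_j-1)=0,\\
b_-\,\nu_j'=0,\qquad b_-\big(5\psi_j'-32\,\mathrm i\,\nu_js^6\psi_j\big)=0,\qquad b_-\,P(\nu)=0,\\
b_-\big(2\rho-(1-c)\nu_1-(1+c)\nu_2\big)=0,\qquad b_-\big(\nu_4\,\lambda t^2-\nu_3t^2\big)=0.
\end{gathered}
$$

In any solution, $c=\cos\vartheta$ and $s=\sin\vartheta$. Call the intervals where $s>0$ *load phases*, and those where $s<0$ *test phases*. In a load phase $b_+\ne0$, so $\rho$ is constant and $\psi_j=1$.

In a test phase $b_-\ne0$, so $\nu$ is a constant zero of $P$. Since $\int_0^\pi\sin^6=5\pi/16$, the function $\psi_j$ is multiplied by $e^{2\pi\mathrm i\nu_j}$ during the phase. It equals $1$ at both ends, so $\nu_j$ is an integer. Consequently $\lambda=\nu_3/\nu_4$, and $\nu_2$ is a child of $\nu_1$ in $T_\lambda$.

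During the same phase, $\rho$ moves from $\nu_1$ to $\nu_2$. It keeps that value until the next test phase, where it determines the new $\nu_1$. There are infinitely many phases, so $T_\lambda$ has an infinite branch. This proves the first statement.

Conversely, take an infinite branch of $T_\lambda$ and put $b_\pm=\max(\pm s,0)^{5/2}$. In the $k$-th test phase, let $\nu$ be an integer zero of $P$ that represents $\lambda$ and the $k$-th edge of the branch. Interpolate $\nu$ smoothly inside the load phases, keeping $\nu=0$ for $t\le\frac12$, which is within the first load phase. The equations then determine $\rho$ and the $\psi_j$. These functions are smooth on each closed phase, and their first derivatives vanish at the junctions. So $\dot\eta$ is locally Lipschitz. At $t=0$ we have $\dot s=1$, and all other derivatives are zero. ∎

**Theorem 3.** For $v\in(0,1)$, the following are equivalent.

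1. The lower cut of $v$ is $\Sigma^1_1$.
2. The number $v$ is the value of Problem 1 for a nonexplosive system (1) and a formula $R_1\,\mathcal U_{[1,2]}R_2$ with open regions.

The instance can be chosen so that $R_1$ and $R_2$ are open convex polyhedra, $X(0)\in R_1$, the matrix $g$ is constant, and Hörmander's condition holds for every constant control.

*Proof.* Suppose the lower cut of $v$ is $\Sigma^1_1$. Let $\mathsf N$ be the standard normal distribution function, and choose an integer $C$ with $\mathsf N(-C/2)<v<\mathsf N(C/2)$. The set

$$S=\{\lambda\in\mathbb Q\cap[-\tfrac12,\tfrac12]:\mathsf N(C\lambda)<v\}$$

is $\Sigma^1_1$, and $\sup_{\lambda\in S}\mathsf N(C\lambda)=v$. Apply Lemma 4 to $S$.

*Step 1: bounding the accelerations.* Let $(\chi_k)_{k\ge0}$ be a smooth, locally finite partition of unity on $[0,1)$ with compact supports. Choose $\chi_0$ supported in $[0,\frac12]$ and equal to $1$ near $0$.

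For $\lambda\in S$ and the corresponding solution $\eta$, choose rationals $\varepsilon_k>0$ such that each component of $\varepsilon_k\chi_k\cdot(1,\eta)$ has second derivative bounded by $2^{-k-2}$ almost everywhere. We can choose $\varepsilon_0$ independently of $\lambda$. Then $r=\sum_k\varepsilon_k\chi_k$ is positive on $[0,1)$, and every component of

$$y^\lambda(t)=\big(t,\ \tfrac12\lambda t^2,\ r(t),\ r(t)\eta(t)\big)$$

has second derivative bounded by $\frac12$. The initial position and velocity of $y^\lambda$ are rational and independent of $\lambda$.

*Step 2: the instance.* Write $y=(y_1,y_2,r,\tilde y)$. Move all terms in the equations of Lemma 4 to one side, and substitute

$$t=y_1,\qquad\lambda t^2=2y_2,\qquad\eta=\tilde y/r,\qquad\dot\eta=(r\dot{\tilde y}-\dot r\tilde y)/r^2.$$

Clear denominators by a power of $r$. Let $E(y,\dot y)$ be the sum of the squares of the resulting real polynomials, plus $(\dot y_1-1)^2+(y_1\dot y_2-2y_2)^2$.

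The state consists of $y$, $\dot y$, one disturbance $\theta_j$ for each component of $y$, and two scalars $\zeta,\xi$. The dynamics are

$$\ddot y_j=(1+\theta_j^2)u_j+\theta_j,\qquad d\theta_j=dw_j,\qquad\dot\zeta=1+E(y,\dot y),\qquad d\xi=dw_0. \tag{9}$$

The initial values of $y$ and $\dot y$ are those of Step 1, and the other coordinates start at zero. The system is triangular, so it does not explode. The regions are

$$R_1=\{\zeta<1,\ r>0\},\qquad R_2=\{\xi<2Cy_2\}.$$

For constant $u$, one and two brackets of $\partial_{\theta_j}$ with the drift give $(1+2\theta_ju_j)\partial_{\dot y_j}$ and $2u_j\partial_{\dot y_j}$. So $\partial_{\dot y_j}\in\mathcal M$. Two brackets of $\partial_{\dot y_1}$ with the drift give $2\partial_\zeta$. One bracket of $\partial_{\dot y_j}$ with the drift gives $\partial_{y_j}$ plus a polynomial multiple of $\partial_\zeta$. Hence Hörmander's condition holds.

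*Step 3: the value.* Since $\zeta(1)\ge1$, no path is in $R_1$ at time $1$. Thus the formula holds exactly when the path stays in $R_1$ on $[0,1)$ and is in $R_2$ at time $1$.

For $\lambda\in S$, use $u_j=(\ddot y_j^\lambda-\theta_j)/(1+\theta_j^2)$ on $[0,1)$. This satisfies $|u_j|\le1$ and gives $y=y^\lambda$. Hence $E=0$ and $\zeta(t)=t$. The formula holds with probability $\mathsf N(C\lambda)$, so $V\ge v$.

Now take any admissible control, and define $\lambda=\limsup_n2n^2y_2(1/n)$. This random variable is $\mathcal F_{0+}$-measurable, so it is independent of $\xi(1)$. On a path that satisfies the formula, $\zeta(1)\le1$, so $E$ vanishes on $[0,1]$. Then $y_1=t$ and $t\dot y_2=2y_2$, which gives $y_2=\frac12\lambda t^2$. Since $r>0$, the function $\tilde y/r$ is a $C^1$ solution of the equations of Lemma 4 on $[0,1)$. So $\lambda\in S$. The probability of the formula is therefore at most $\mathbb E[\mathbf 1_{\lambda\in S}\,\mathsf N(C\lambda)]\le v$. This proves $V=v$.

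*Step 4: the converse.* Consider any instance as in the second statement, and let $a\in\mathbb Q$. Then $a<V$ if and only if there is a probability measure on continuous triples $(X,\bar u,w)$ over $[0,2]$ with the following properties.

- The coordinates of $\bar u$, which represents $\int u\,dt$, are almost surely $1$-Lipschitz.
- The process $w$ is a Wiener process for the filtration generated by the triple.
- At each rational time $t$, the left Riemann sums for the integrals in (1) converge in probability to $X(t)$ minus the prescribed initial state. These sums involve only the triple, because $f$ is affine in $u$.
- The formula has probability greater than $a$.

Such a measure is coded by an element of $\mathbb N^{\mathbb N}$, for example by a rapidly converging sequence of finitely supported rational measures in the Prokhorov metric. Probabilities of arithmetical events, and integrals of bounded computable functions, are arithmetical in the code.

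The first and third properties are therefore arithmetical. So is the second, which is a computable list of identities for joint characteristic functions at rational times and arguments. For the fourth, openness of $R_2$ allows a witness $t>1$ of the formula to be moved slightly to the left, so the witness can be taken rational. The remaining requirement is that $X([0,t'])\subset R_1$ for every rational $t'<t$, which is arithmetical by compactness. Hence the lower cut of $V$ is $\Sigma^1_1$. ∎

**Remark 2.** The construction also works on a compact state space. Delete the $\theta_j$ from (9), let $d\xi=(1-\xi^2)\,dw_0$, and take $C=2$. The state then stays in a compact set on $[0,2]$. The proof applies with $\mathsf N(C\lambda)$ replaced by $\mathbb P(\xi(1)<2\lambda)$, a computable continuous function that increases from $0$ to $1$ on $[-\frac12,\frac12]$. This variant gives up Hörmander's condition, and meets the boundedness and Lipschitz assumptions of [1].

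### F. Consequences for numerical schemes

**Corollary 2.**

1. No numerical scheme has a computable error bound on all the instances $\lozenge_{[0,1]}\,q_e>0$, either for the diffusion (2) or for the diffusion of Theorem 2.
2. There is one instance of Problem 1, with the formula $R_1\,\mathcal U_{[1,2]}R_2$, on which no numerical scheme converges. Its value is not a finitely iterated limit of any computable array of rationals.

*Proof.* A computable error bound would give the probability to any prescribed accuracy. By Theorem 1 or Theorem 2, this would decide $\mathbb H$.

For the second statement, let $A\subset\mathbb N$ be $\Sigma^1_1$ and not arithmetical, and put $v=\sum_{e\in A}4^{-e-1}$. A rational is less than $v$ exactly when it is less than the sum over some finite subset of $A$. So the lower cut of $v$ is $\Sigma^1_1$, and Theorem 3 gives an instance with value $v$. The base-four digits of $v$ list $A$, so this cut is not arithmetical. Every finitely iterated limit of a computable array has an arithmetical lower cut. ∎

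By Remark 2, the second statement also holds for an instance with bounded Lipschitz coefficients. Under those assumptions alone, the convergence asserted in [1, Theorem 2] therefore fails, and no change of discretization restores it.

## IV. Example

The dimension of the system in Theorem 1 is large, but the mechanism is already visible in the twelve-dimensional diffusion (2) with $K=J=2$. Fix $\beta=1$, and let $c_n$ be the Laguerre coefficients of $h_t$. The calculation in Lemma 2 gives $\sum c_n^2=z_{0,0}$ and

$$
\begin{aligned}
\alpha_1&:=\sum(n+\tfrac12)\,c_n^2=z_{1,1}+\tfrac14z_{0,1},\\
\alpha_2&:=\sum(n+\tfrac12)^2c_n^2=z_{2,2}+\tfrac12z_{1,2}+\tfrac1{16}z_{0,2}-\tfrac14z_{0,0}.
\end{aligned}
$$

Whenever $z_{0,0}>0$, the ratios $\alpha_1/z_{0,0}$ and $\alpha_2/z_{0,0}$ are thus the first two moments of a probability distribution on the positive half-integers. For a rational $a$, consider the open region

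$$G_a=\Big\{\,|\alpha_1-a\,z_{0,0}|<\tfrac1{10}z_{0,0},\quad z_{0,0}\,\alpha_2-\alpha_1^2<\tfrac1{10}z_{0,0}^2\,\Big\}.$$

It asks for a mean within $0.1$ of $a$ and a variance below $0.1$.

If $a$ is an integer, the first requirement forces a variance of at least $0.25-0.01$, so $G_a$ is never reached. If $a=n+\frac12$, then $G_a$ contains $\Phi(\ell_n^1)$, and also the image of a smooth cutoff of $\ell_n^1$. By Lemma 1 it is reached almost surely.

As $a$ runs through $\frac12,1,\frac32,2,\dots$, the probability of $\lozenge_{[0,\infty)}G_a$ therefore alternates between $1$ and $0$.

## V. Conclusions and future work

A bounded horizon, polynomial coefficients and hypoelliptic noise do not make temporal logic verification computable. Reachability is undecidable for one stable single-input system, with or without noise. From a boundary point of the target, loss of ellipticity at that point alone prevents approximation. Optimal reach-avoid probabilities under degenerate noise need not be limits of computable sequences.

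The hard instances rely on exact boundaries, so the results are consistent with procedures that may perturb the regions [5]. They do not apply to uniformly elliptic systems, such as the numerical example in [1]. Two questions remain. The first is the least dimension in which time-bounded reachability is undecidable. The second is whether the nonconvergence in Corollary 2 persists under the strong Hörmander condition, where the exact cancellation of disturbances used in (9) is unavailable.

## References

[1] J. Fu and U. Topcu, "Computational methods for stochastic control with metric interval temporal logic specifications," arXiv:1503.07193, 2015.

[2] H. J. Kushner and P. Dupuis, *Numerical Methods for Stochastic Control Problems in Continuous Time*, 2nd ed. Springer, 2001.

[3] M. Ikeda, Y. Yamagata, and T. Kihara, "On the metric temporal logic for continuous stochastic processes," *Log. Methods Comput. Sci.*, vol. 20, no. 2, 2024.

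[4] D. S. Graça, M. L. Campagnolo, and J. Buescu, "Computability with polynomial differential equations," *Adv. Appl. Math.*, vol. 40, 2008.

[5] S. Gao, J. Avigad, and E. M. Clarke, "Delta-decidability over the reals," in *LICS*, 2012.

[6] M. Fränzle, "Analysis of hybrid systems: An ounce of realism can save an infinity of states," in *CSL*, 1999.

[7] M. Braverman, A. Grigo, and C. Rojas, "Noise vs computational intractability in dynamics," in *ITCS*, 2012.

[8] V. Chonev, J. Ouaknine, and J. Worrell, "On the Skolem problem for continuous linear dynamical systems," in *ICALP*, 2016.

[9] M. Dantam and A. Pouly, "On the decidability of reachability in continuous time linear time-invariant systems," arXiv:2006.09132, 2020.

[10] T. Brihaye, L. Doyen, G. Geeraerts, J. Ouaknine, J.-F. Raskin, and J. Worrell, "On reachability for hybrid automata over bounded time," in *ICALP*, 2011.

[11] J. Ouaknine, A. Pouly, J. Sousa-Pinto, and J. Worrell, "On the decidability of membership in matrix-exponential semigroups," *J. ACM*, vol. 66, 2019.

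[12] S. Łojasiewicz, Jr. and H. J. Sussmann, "Some examples of reachable sets and optimal cost functions that fail to be subanalytic," *SIAM J. Control Optim.*, vol. 23, 1985.

[13] A. Adler, "Some recursively unsolvable problems in analysis," *Proc. Amer. Math. Soc.*, vol. 22, 1969.

[14] J. Denef and L. Lipshitz, "Decision problems for differential equations," *J. Symbolic Logic*, vol. 54, 1989.

[15] T. D. Kieu, "Quantum algorithm for Hilbert's tenth problem," *Int. J. Theor. Phys.*, vol. 42, 2003.

[16] H. Hatami and S. Norine, "Undecidability of linear inequalities in graph homomorphism densities," *J. Amer. Math. Soc.*, vol. 24, 2011.

[17] J. Földes and D. P. Herzog, "Small-time asymptotics for hypoelliptic diffusions," arXiv:2412.11323, 2024.

[18] E. Asarin and O. Maler, "Achilles and the Tortoise climbing up the arithmetical hierarchy," *J. Comput. Syst. Sci.*, vol. 57, 1998.

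[19] O. Bournez, "Achilles and the Tortoise climbing up the hyper-arithmetical hierarchy," *Theoret. Comput. Sci.*, vol. 210, 1999.

[20] Y. Matiyasevich, *Hilbert's Tenth Problem*. MIT Press, 1993.

[21] H. Rogers, Jr., *Theory of Recursive Functions and Effective Computability*. McGraw-Hill, 1967.

[22] M. Ramil and M. Rousset, "Regular points and the boundary-value problem for a hypoelliptic process in a general smooth domain," arXiv:2609.39409, 2026.

[23] A. Bahari Kordabad, R. Majumdar, M. H. Mamduhi, and S. Soudjani, "Complete certificates for temporal specifications on stochastic differential equations," arXiv:2611.41713, 2026.
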